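# Approximation Schemes for Training Probabilistic Automata with a Fixed Number of States over Large Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abe and Warmuth proved that, unless **RP** = **NP**, probabilistic automata (PAs) with two states cannot be trained to arbitrary additive accuracy in time polynomial in the alphabet size. We show that for every fixed number of states the training problem nevertheless has a polynomial time approximation scheme. For every fixed $\gamma>0$, every prescribed set of legal transitions, and an *arbitrary* source of strings of length $n$, our algorithm finds a legal PA whose Kullback-Leibler divergence from the source is at most $(1+\gamma)\,\mathrm{opt}+\gamma n$. If noisy parities are hard to learn, the term $\gamma n$ cannot be lowered to $n^{1-\alpha}$ for any $\alpha>0$, even with two states and any constant in place of $1+\gamma$. We also show that divergence $\mathrm{opt}+\epsilon$ is attainable when the source is generated by some PA with a fixed number of states, possibly many more than the hypothesis may use. The time for this is polynomial in the alphabet size and quasi-polynomial in $n/\epsilon$. The algorithms need no rank, mixing or identifiability conditions, and they apply to hidden Markov models as well.

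**Keywords.** Hidden Markov models, agnostic learning, Kullback-Leibler divergence, approximation schemes, factorization forests

## 1. Introduction

We study the problem of fitting a probabilistic automaton of prescribed structure to an unknown source. In the formulation of Abe and Warmuth (1992), a training algorithm receives a *constraint*, which lists the legal initial states and transitions, and examples from a distribution $D$ on strings of length $n$. It must choose the legal probabilities so that the divergence from $D$ is close to its least possible value, opt. The source need not resemble any automaton that satisfies the constraint. This is the situation in speech and language modeling, where a small hidden structure is fitted to complicated data over a large alphabet.

Abe and Warmuth showed that polynomially many examples suffice, and that the obstacle is computation. Their general algorithm is exponential in the alphabet size. For two states, they proved that an additive error of $n^{1-\alpha}$ is NP-hard to achieve, for every $\alpha>0$. They also observed that ignoring the hidden states altogether loses at most $n\ln s$ against an $s$-state automaton. This leaves a basic question: in what sense can an efficient algorithm approach the optimum when the alphabet is large and the model is wrong?

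Our main result, Theorem 3.1, is that for a fixed number of states and fixed $\gamma>0$, divergence at most
$$(1+\gamma)\,\mathrm{opt}+\gamma n$$
is attainable in polynomial time, for every source and every constraint. Thus the optimal divergence per letter can be approximated as closely as desired, in the relative sense when it is large and in the absolute sense when it is small. The factor $1+\gamma$ multiplies only the divergence. A relative guarantee on the expected log loss would be much weaker, since that loss includes the entropy of the source, which grows with the alphabet. The additive term is needed: if noisy parities are hard, no polynomial time algorithm attains $\rho\cdot\mathrm{opt}+n^{1-\alpha}$ for constants $\rho$ and $\alpha>0$, even with two states (Theorem 5.1).

Our second result, Theorem 4.2, meets the original criterion $\mathrm{opt}+\epsilon$. It assumes that the source is generated by an $r$-state PA, where $r$ and the number $s$ of hypothesis states are arbitrary constants. The model may still be wrong, since $r$ may far exceed $s$. The running time is polynomial in the alphabet size and quasi-polynomial in $n/\epsilon$. If the source satisfies the constraint, the time is polynomial in $n/\epsilon$ too (Theorem 4.1).

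Earlier algorithms address different versions of the problem. The spectral methods of Mossel and Roch (2006) and Hsu, Kakade and Zhang (2012) require the source to be a well-conditioned hidden Markov model (HMM), or very close to one. Liu and Moitra (2024) remove the conditioning assumption by using conditional queries, and their output need not be an HMM. Sharan, Kakade, Liang and Valiant (2018) obtain small error per letter with Markov models whose number of states grows with the alphabet. The assumption-free HMM predictor of Han, Jiang and Wu (2024) attains the optimal risk in time exponential in the alphabet size. Analyses of misspecified HMMs, such as Lehéricy (2018), take a maximum likelihood estimator as given. We know of no earlier approximation scheme for the problem considered here.

The proof of the main theorem connects training with *dense* optimization problems, for which approximation schemes are known (Arora, Karger & Karpinski, 1999; Goldreich, Goldwasser & Ron, 1998). Two facts make the connection. First, the log likelihood per letter can be estimated from the transition probabilities of a constant number of letters of the string, even if the automaton never forgets its past. This is akin to the testability of regular languages (Alon, Krivelevich, Newman & Szegedy, 2001). We derive it from the factorization theorem of Simon (1990), which Colcombet and Daviaud (2013) used to approximate distance automata. Second, the resulting optimization problem is dense, except on a part whose weight is controlled by opt itself. That part can be discarded and charged to the relative error.

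Section 2 gives the definitions. Section 3 treats arbitrary sources and Section 4 treats finite-state sources. Section 5 contains the lower bound, Section 6 the application to HMMs, and Section 7 some remaining questions. Three lemmas are proved in Appendices A and B.

## 2. Preliminaries

Let $\Sigma$ be an alphabet of size $a$, and let $S$ be a set of $s$ states. A *PA* $P$ consists of a probability row vector $\pi$ and nonnegative $s\times s$ matrices $M_z$, for $z\in\Sigma$, whose sum is stochastic. For $w=w_1\cdots w_m$ we write
$$M_w=M_{w_1}\cdots M_{w_m},\qquad P(w)=\pi M_w\mathbf 1,$$
where $\mathbf 1$ is the column of ones. The resulting distribution on $\Sigma^m$ is $P_m$.

**Definition 2.1.** A *constraint* $C$ specifies a set $I\subseteq S$ and, for each letter $z$, a set $G_z\subseteq S\times S$. The class $\mathcal{PA}(C)$ consists of the PAs in which $\pi$ vanishes outside $I$ and each $M_z$ vanishes outside $G_z$. The constraint is *null* if everything is legal. A string $w$ *has a path* if there are states $i_0\in I,i_1,\dots,i_{|w|}$ with $(i_{t-1},i_t)\in G_{w_t}$ for all $t$.

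For a source $D$ on $\Sigma^n$, put
$$d(D,Q)=\sum_w D(w)\ln\frac{D(w)}{Q(w)},\qquad \mathrm{opt}=\min_{P\in\mathcal{PA}(C)}d(D,P_n).$$
We assume that $\mathcal{PA}(C)$ is nonempty. In proving bounds on the divergence we may assume that opt is finite, so that every string produced by $D$ has a path. Since $\sum_w D(w)\ln^+(Q(w)/D(w))\le1$, where $\ln^+x=\max(0,\ln x)$, we have
$$\sum_w D(w)\ln^+\frac{D(w)}{Q(w)}\le d(D,Q)+1.\tag{2.1}$$

A training algorithm receives $C$, $n$, a confidence parameter $\delta$, and independent examples from $D$. It must meet its guarantee with probability at least $1-\delta$. Its running time includes reading the examples. All our time bounds are polynomial in $\log(1/\delta)$, and we suppress this dependence. Accuracy parameters lie in $(0,1)$. Logarithms and random choices are needed only to inverse polynomial precision, and we ignore their rounding.

We use one fact from linear algebra. Every finite set of vectors contains a basis of its span in which all members of the set have coordinates in $[-1,1]$. A basis of maximum volume has this property by Cramer's rule. Following Awerbuch and Kleinberg (2008), we call such a basis a *spanner*.

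## 3. An approximation scheme for arbitrary sources

**Theorem 3.1.** *Fix $s$ and $\gamma>0$. There is a training algorithm, running in time polynomial in $a$ and $n$, which for every $s$-state constraint $C$ and every distribution $D$ on $\Sigma^n$ outputs $Q\in\mathcal{PA}(C)$ with*
$$d(D,Q_n)\le(1+\gamma)\,\mathrm{opt}+\gamma n .$$

**Outline of the proof of Theorem 3.1**

After dividing each $M_z$ by the frequency of $z$, we round it to one of constantly many matrices, called colors. Training becomes the problem of coloring the alphabet (Lemma 3.1). We then replace the log likelihood by an average of payoffs, each depending on the colors of constantly many letters (Lemma 3.2). The joint distribution of these letters has divergence $O(1+\mathrm{opt}/n)$ from a product distribution (Lemma 3.3). Truncating its density leaves a problem that exhaustive sampling can solve (Lemma 3.4).

**Proof of Theorem 3.1**

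Let $p(z)$ be the probability that a uniformly chosen position of a string from $D$ holds $z$. Estimate every $p(z)$ to within $1/a$ by its empirical frequency, and average the estimate with the uniform distribution. This gives a positive distribution $\hat p$ with $\hat p\ge p/2$. Write $\hat p^{\,m}$ for its $m$-fold product.

Let $1/\eta$ be an integer greater than 1, and set
$$h=\eta/s,\qquad B=2s/\eta,\qquad \beta=\ln(3s^2/\eta).$$
A *color* is an $s\times s$ matrix with entries in $\{0,h,2h,\dots,B+h\}$. It is *legal* for $z$ if its support is exactly $G_z$. A *coloring* $c$ assigns a legal color to each letter. A *start vector* is a nonnegative vector of multiples of $h$ with support $I$ and sum at most $1+\eta$. All nonzero entries of colors and start vectors lie in $[se^{-\beta},e^\beta/s]$.

For a coloring $c$ and a start vector $\pi$, define
$$F_{c,\pi}(w)=\frac1n\ln\bigl(\pi\,c(w_1)\cdots c(w_n)\mathbf 1\bigr)$$
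if $w$ has a path, and $F_{c,\pi}(w)=0$ otherwise. Then $|F_{c,\pi}|\le2\beta$. Define also
$$\lambda(c)=\max\Bigl\{0,\ \max_i\sum_{z,j}\hat p(z)\,c(z)_{ij}-1\Bigr\},\qquad \Psi(c,\pi)=E_DF_{c,\pi}-\lambda(c).$$
The pair $(c,\pi)$ determines a member of $\mathcal{PA}(C)$: take the matrices $\hat p(z)c(z)/(1+\lambda(c))$ and the vector $\pi/(1+\eta)$, and add any missing probability to legal entries.

**Lemma 3.1.** *If $\Psi(c,\pi)\ge\max\Psi-\zeta$, then the PA $Q$ determined by $(c,\pi)$ satisfies $d(D,Q_n)\le\mathrm{opt}+(3\eta+\zeta)n$. Moreover,*
$$d(D,\hat p^{\,n})\le\mathrm{opt}+n\ln(2s).\tag{3.1}$$

*Proof.* Put $d_0=d(D,\hat p^{\,n})$. For strings with a path,
$$Q(w)\ge\hat p^{\,n}(w)\,e^{nF_{c,\pi}(w)}(1+\lambda(c))^{-n}(1+\eta)^{-1}.$$
Hence $d(D,Q_n)\le d_0-n\Psi(c,\pi)+\eta$.

Let $P$ be an optimal PA, with matrices $M_z$. Put $A_z=M_z/\hat p(z)$, and let $m_z$ be the largest entry of $A_z$. Then $\sum_zp(z)m_z\le2s$. Obtain $c^*(z)$ by replacing each legal entry $x$ of $A_z$ with $h(\lfloor\min(x,B)/h\rfloor+1)$. Round the initial distribution in the same way to obtain $\pi^*$.

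We have $\lambda(c^*)\le sh=\eta$, and $c^*(z)\ge A_z/\max(1,m_z/B)$ entrywise. The truncation therefore costs at most $\sum_zp(z)m_z/B\le\eta$ per letter in expected log likelihood. Thus $\Psi(c^*,\pi^*)\ge(d_0-\mathrm{opt})/n-2\eta$, which proves the first claim.

For (3.1), let $r_z$ be the largest row sum of $M_z$. Then $P(w)\le\prod_tr_{w_t}$ and $\sum_zr_z\le s$, as in Theorem 5.2 of Abe and Warmuth (1992). By Jensen's inequality,
$$d_0-\mathrm{opt}\le n\sum_zp(z)\ln\frac{r_z}{\hat p(z)}\le n\ln(2s).\qquad\square$$

The next lemma is the main structural step. Its procedure sees the supports at all positions, which the constraint reveals, but it reads the numerical entries at only a few positions. The proof is in Appendix B.

**Lemma 3.2.** *For fixed $s$ and $\eta$ there are a constant $q_0$ and a randomized polynomial time procedure with the following property. Its input is a start vector $\pi$ and the sequence of supports $\sigma=(G_{w_1},\dots,G_{w_n})$ of a string that has a path. Its output is a set $T$ of at most $q_0$ positions and a function $\varphi_0$ with values in $[-2\beta,2\beta]$. Each position belongs to $T$ with probability at most $q_0/n$. For all colors $A_1,\dots,A_n$ with supports $\sigma$,*
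$$E\,\Bigl|\varphi_0\bigl((A_t)_{t\in T}\bigr)-\frac1n\ln(\pi A_1\cdots A_n\mathbf 1)\Bigr|\le\eta .$$

There are constantly many start vectors, and we treat each separately. Fix one, and perform the following experiment. Draw $w$ from $D$ and run the procedure on its supports. List the letters of $w$ at the positions in $T$. Append independent letters from $\hat p$ until the list has length $q=q_0+q_1$, and call the list $Y$.

For a tuple $\kappa$ of colors legal for $Y$, let $\varphi(\kappa)$ be $\varphi_0$ applied to the first $|T|$ colors, minus the empirical version of $\lambda$ computed from the last $q_1$ colors. This empirical version has expected error at most $s^2(B+h)/\sqrt{q_1}$, which is at most $\eta$ for a suitable constant $q_1$. Consequently $|\varphi|\le R:=2\beta+s(B+h)$, and for every coloring $c$,
$$\bigl|E\,\varphi(c(Y))-\Psi(c,\pi)\bigr|\le2\eta.\tag{3.2}$$
Here $c$ acts on each coordinate of $Y$. Let $\mu$ be the distribution of $Y$, and let $\nu=\hat p^{\,q}$.

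**Lemma 3.3.** *We have $d(\mu,\nu)\le\Delta$, where $\Delta=q_0\bigl(\mathrm{opt}/n+\ln(2s)+s^2\bigr)$.*

*Proof.* We use the argument behind Shearer's inequality (Chung, Graham, Frankl & Shearer, 1986). Let $D^\sigma$ be $D$ conditioned on the support sequence $\sigma$. Let $k_t\ge0$ be the expected divergence from $\hat p$ of the $t$-th letter under $D^\sigma$, given all earlier letters. The chain rule gives $\sum_tk_t=d(D^\sigma,\hat p^{\,n})$.

By convexity, conditioning on only some of the earlier letters cannot increase this expected divergence. So the marginal of $D^\sigma$ on $T$ has divergence at most $\sum_{t\in T}k_t$ from $\hat p^{\,|T|}$. The appended letters add nothing. Given $\sigma$, the set $T$ is independent of $w$. Averaging over $T$ and $\sigma$, and using convexity again, we obtain
$$d(\mu,\nu)\le\frac{q_0}{n}\,E_\sigma\, d(D^\sigma,\hat p^{\,n})=\frac{q_0}{n}\bigl(d(D,\hat p^{\,n})+H(\sigma)\bigr).$$
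The entropy $H(\sigma)$ is at most $ns^2$. Now apply (3.1). $\square$

We need the following weighted form of the exhaustive sampling method of Goldreich, Goldwasser and Ron (1998). Appendix A contains a proof.

**Lemma 3.4.** *Fix $q$ and the number of colors. Suppose we are given $\hat p$ and a table of values $f(y,\kappa)\in[-1,1]$, for all $y\in\Sigma^q$ and all color tuples $\kappa$ legal for $y$. A randomized algorithm finds a coloring that maximizes $E_{y\sim\nu}f(y,c(y))$ to within $\xi$, in time $2^{O(\xi^{-3})}a^{O(1)}$.*

We can now finish the algorithm. Define
$$W(y,\kappa)=E\bigl[\mathbb 1(Y=y)\,\varphi(\kappa)\bigr].$$
Then $|W(y,\kappa)|\le R\mu(y)$ and $E\varphi(c(Y))=\sum_yW(y,c(y))$. By Hoeffding's inequality, polynomially many repetitions of the experiment estimate every entry of $W$ to within $\eta/a^q$.

Choose $\Lambda>1$. Clip each estimate to the interval $[-R\Lambda\nu(y),R\Lambda\nu(y)]$, and call the result $\overline W$. The true entry lies in this interval unless $\mu(y)>\Lambda\nu(y)$. By (2.1) and Lemma 3.3, the exceptional tuples have total $\mu$-probability at most $(\Delta+1)/\ln\Lambda$. Together with (3.2), this gives, for all colorings simultaneously,
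$$\Bigl|\sum_y\overline W(y,c(y))-\Psi(c,\pi)\Bigr|\le3\eta+\frac{R(\Delta+1)}{\ln\Lambda}.\tag{3.3}$$

Apply Lemma 3.4 with $f(y,\kappa)=\overline W(y,\kappa)/(R\Lambda\nu(y))$ and $\xi=\eta/(R\Lambda)$. Among all start vectors, keep the pair $(c,\pi)$ for which the sum in (3.3) is largest. This pair maximizes $\Psi$ to within $7\eta+2R(\Delta+1)/\ln\Lambda$. By Lemma 3.1, its PA satisfies
$$d(D,Q_n)\le\mathrm{opt}+10\eta n+\frac{c_1(\mathrm{opt}+n)}{\ln\Lambda},\tag{3.4}$$
where $c_1$ depends only on $s$ and $\eta$. Choose $\eta\le\gamma/20$ and then $\Lambda\ge e^{2c_1/\gamma}$. Neither choice requires knowledge of opt. $\square$

The running time remains polynomial if $\Lambda$ is as large as $(\ln a)^{1/3}$. Hence (3.4) also gives the following.

**Corollary 3.1.** *For fixed $s$ and $\gamma$, the factor $1+\gamma$ in Theorem 3.1 can be replaced by $1+O(1/\ln\ln a)$ as $a\to\infty$, with the same additive term $\gamma n$.*

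## 4. Training to any accuracy on finite-state sources

We now remove both error terms under an assumption on the source. The first step handles sources close to the class being trained.

**Theorem 4.1.** *Fix $s$. For every $s$-state constraint $C$, each of the following can be done in time polynomial in $a$, $n$ and $1/\epsilon$.*

1. *For an arbitrary source $D$, find $Q\in\mathcal{PA}(C)$ with*
$$\|D-Q_n\|_1\le c_s\,n^{2s-1}\min_{P\in\mathcal{PA}(C)}\|D-P_n\|_1+\epsilon,$$
*where $c_s$ depends only on $s$.*
2. *If $D$ is generated by a member of $\mathcal{PA}(C)$, find $Q\in\mathcal{PA}(C)$ with $d(D,Q_n)\le\epsilon$.*

Two $s$-state PAs that agree on strings of length $2s-1$ agree on all strings (Paz, 1971). We need a quantitative form of this fact. It serves only as a tool here, and we claim no priority for it. Wieczyński (2026) gives related stability bounds under separation assumptions. The proof is in Appendix A.

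**Lemma 4.1.** *If $P$ and $Q$ are $s$-state PAs and $\ell=\min(n,2s-1)$, then*
$$\|P_n-Q_n\|_1\le(63n)^{2s-1}\|P_\ell-Q_\ell\|_1 .$$

It remains to fit the short strings while obeying the constraint. As in the algorithms of Arora, Ge, Kannan and Moitra (2012) for nonnegative matrix factorization, we reduce the search to a constant number of unknowns.

**Lemma 4.2.** *Fix $s$ and $\ell$. Given $C$, an explicit distribution $\hat D$ on $\Sigma^\ell$, and $\tau>0$, one can find in time polynomial in the input length and $1/\tau$ a PA $Q\in\mathcal{PA}(C)$ with*
$$\|Q_\ell-\hat D\|_1=O\Bigl(\min_{P\in\mathcal{PA}(C)}\|P_\ell-\hat D\|_1+\tau\Bigr).$$

*Proof.* Take an optimal $P$, and round its probabilities to multiples of $1/Z$ within the constraint, where $Z=\lceil sa/\tau\rceil$. This changes $P_\ell$ by at most $2(\ell+1)\tau$. Let $\pi,M_z$ be the rounded parameters, and let $e_0=\|P_\ell-\hat D\|_1$. Write
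$$x_u=\pi M_u,\qquad y_v=M_v\mathbf 1,\qquad N^P_m(x)=\sum_{|v|=m}|xy_v| .$$
We construct a linear program in unknown matrices $M'_z$. It requires that $Q=(\pi,M')$ belong to $\mathcal{PA}(C)$, and it has two further groups of conditions.

*First group.* For $0\le m<\ell$, let the columns of $B_m$ be a spanner of the signed sums $\sum_{|v|=m}\pm y_v$. For $m<\ell-1$ require, with auxiliary unknown matrices $X_{m,z}$,
$$M'_zB_m=B_{m+1}X_{m,z},\qquad \sum_z|X_{m,z}(i,j)|\le1\quad\text{for all }i,j.\tag{4.1}$$
The choice $M'=M$ is feasible. Indeed, if $b$ is a column of $B_m$, then every vector $\sum_z\pm M_zb$ is a signed sum of the next level, so its coordinates lie in $[-1,1]$.

Any solution of (4.1) satisfies $\sum_z\|xM'_zB_m\|_1\le s\|xB_{m+1}\|_1$. Since $B_0=\pm\mathbf 1$, induction gives
$$N^Q_m(x)\le s^m\|xB_m\|_1\le s^{m+1}N^P_m(x).\tag{4.2}$$

*Second group.* Fix $0\le t<\ell$, and let $u,v$ range over strings of lengths $t$ and $\ell-t-1$. Let $e(u,v)$ be $\sum_z|x_uM_zy_v-\hat D(uzv)|$, rounded up to a positive multiple of $\tau/a^\ell$. The sum $\bar e$ of these numbers is at most $e_0+\tau$.

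Put $e(u)=\sum_ve(u,v)$. Let the strings $u_i$ index a spanner of the vectors $x_u/e(u)$, and put $\omega_i=\bar e/e(u_i)$. Then, for every column $y$,
$$\sum_u|x_uy|\le\sum_i\omega_i|x_{u_i}y|,\qquad \sum_i\omega_ie(u_i)\le s\bar e .$$
Repeat this construction for the vectors $y_v$, with $\sum_i\omega_ie(u_i,v)$ in the role of $e(u)$. We get at most $s$ strings $v_j$ and weights $\omega'_j$ such that, for every matrix $X$,
$$\sum_{u,v}|x_uXy_v|\le\sum_{i,j}\omega_i\omega'_j|x_{u_i}Xy_{v_j}|,\qquad\sum_{i,j}\omega_i\omega'_j\,e(u_i,v_j)\le s^2\bar e .$$
For all $i,j$ require
$$\sum_z\bigl|x_{u_i}M'_zy_{v_j}-\hat D(u_izv_j)\bigr|\le e(u_i,v_j).$$
Again $M'=M$ is feasible. By the triangle inequality, every solution satisfies
$$\sum_{u,z,v}|x_u(M_z-M'_z)y_v|\le2s^2(e_0+\tau).\tag{4.3}$$

Now replace $M$ by $M'$ one position at a time. Inequalities (4.2) and (4.3) give
$$\|P_\ell-Q_\ell\|_1\le\sum_{t<\ell}\ \sum_{|u|=t,\ z}N^Q_{\ell-t-1}\bigl(x_u(M_z-M'_z)\bigr)\le2\ell s^{\ell+2}(e_0+\tau).$$

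The program is specified by $\pi$, the matrices $B_m$, and the objects $u_i,v_j,x_{u_i},y_{v_j},e(u_i,v_j)$ for each $t$. These are constantly many objects. Each has polynomially many possible values, since all vector and matrix entries are multiples of $Z^{-\ell-1}$ in $[-1,1]$. Try every possibility, solve each feasible program, and keep the solution closest to $\hat D$. $\square$

**Proof of Theorem 4.1**

Let $\hat D$ be the empirical distribution of the first $\ell=\min(n,2s-1)$ letters. With polynomially many examples it is within $\tau$ of the true marginal. Let $P$ attain the minimum $e$ in part 1, and let $Q$ be given by Lemma 4.2. Then $\|P_\ell-Q_\ell\|_1=O(e+\tau)$. Part 1 follows from Lemma 4.1, with $\tau$ a small constant multiple of $\epsilon/n^{2s-1}$.

For part 2, obtain $\|D-Q_n\|_1\le\epsilon'$. Mix the initial distribution and each state's transition distribution with the uniform distribution on legal choices, giving the latter weight $\theta=\epsilon'/(n+1)$. The resulting PA $Q'$ is within $3\epsilon'$ of $D$. It gives probability at least $(\theta/sa)^{n+1}$ to each string that has a path. Since $x\ln(x/y)\le(x-y)(1+\ln(x/y))$ for $x\ge y>0$,
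$$d(D,Q'_n)\le3\epsilon'\bigl(1+(n+1)\ln(sa/\theta)\bigr).$$
An inverse polynomial $\epsilon'$ makes this at most $\epsilon$. $\square$

When the source does not satisfy the constraint, knowing the source is not enough. We must still find the global optimum of a nonconvex function of as many as $s^2a$ variables. The next theorem does so.

**Theorem 4.2.** *Fix $r$ and $s$. There is a training algorithm which, for every $s$-state constraint $C$ and every source $D$ generated by an $r$-state PA, outputs $Q\in\mathcal{PA}(C)$ with $d(D,Q_n)\le\mathrm{opt}+\epsilon$. Its running time is*
$$a^{O(1)}\exp\Bigl(O\bigl(\log^{2s^2+1}(2n/\epsilon)\bigr)\Bigr).$$

**Proof of Theorem 4.2**

We show that the objective is nearly determined by a few sums over the alphabet, and then we list the possible values of these sums. Moment matching is used in a similar way by Daskalakis and Papadimitriou (2015).

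Use the colorings of Section 3 with $1/\eta=\lceil9n/\epsilon\rceil$. There are $(1/\eta)^{O(1)}$ colors and start vectors. By Lemma 3.1 it suffices to maximize $\Psi$ to within $6\eta$. Apply Theorem 4.1 to the null $r$-state constraint to find a PA $P$, with matrices $M_z$, such that $\|D-P_n\|_1\le\eta/(2\beta)$. Then $|E_DF_{c,\pi}-E_PF_{c,\pi}|\le\eta$ for all $c,\pi$.

*Features.* For a color $A$, let $U$ be obtained by rounding each nonzero entry up to a power of 2. Colors with the same $U$ form a *cell*. There are $O(\beta^{s^2})$ cells. On the support of $A$ put $\xi_{ij}=1-A_{ij}/U_{ij}$, so that $0\le\xi_{ij}<1/2$.

Let $m=\lceil\log_2(4/\eta)\rceil$. A *feature* is the indicator of a cell times a monomial of degree at most $m$ in the $\xi_{ij}$. The number of features is $k=O(\log^{2s^2}(1/\eta))$.

Let $b$ be any probability distribution on the support of a cell. On that cell,
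$$\ln\sum_{i,j}b_{ij}A_{ij}=\ln\sum_{i,j}b_{ij}U_{ij}-\sum_{l\ge1}\frac1l\Bigl(\sum_{i,j}b'_{ij}\xi_{ij}\Bigr)^l,\tag{4.4}$$
where $b'$ is the probability distribution proportional to $b_{ij}U_{ij}$. Truncating at degree $m$ gives error at most $2^{-m}$. The truncated expression is a linear combination of features, with coefficients bounded by $\beta+1$.

*Moments.* For each feature $\psi$, define the $r\times r$ matrix
$$M_\psi(c)=\sum_z\psi(c(z))\,M_z .$$
We claim that if all entries of all the matrices $M_\psi(c)-M_\psi(c')$ are at most $\tau$ in absolute value, then
$$|E_PF_{c,\pi}-E_PF_{c',\pi}|\le2^{1-m}+k(\beta+1)r\tau.\tag{4.5}$$

To prove this, change the coloring from $c$ to $c'$ at one position at a time. Fix the letters $u$ before that position and $v$ after it. As a function of the color $A$ at the position, the argument of the logarithm has the form $\sum_{i,j}g_{ij}A_{ij}$ with $g_{ij}\ge0$.

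If $g$ vanishes on $G_z$, then $uzv$ has no path and contributes nothing. Otherwise, normalize $g$ on $G_z$ to a distribution $b$. The normalizing factor cancels between $c(z)$ and $c'(z)$, because they have the same support. We may thus use (4.4) on each cell, with coefficients that depend on $u,v$ but not on $z$.

Write $P(uzv)=x_uM_zy_v$. The truncation errors contribute at most $2^{1-m}$ in total. The remaining contribution is at most
$$(\beta+1)\sum_\psi\sum_{u,v}\bigl|x_u\bigl(M_\psi(c)-M_\psi(c')\bigr)y_v\bigr|\le k(\beta+1)r\tau,$$
since $\sum_ux_u$ is a probability vector and $\sum_vy_v=\mathbf 1$. Summing over the $n$ positions and dividing by $n$ proves (4.5).

The *signature* of $c$ consists of the entries of all the $M_\psi(c)$ and of the vector $e^{-\beta}\sum_z\hat p(z)c(z)\mathbf 1$. It has $k'=r^2k+s$ coordinates. Choose $\tau=\eta^{O(1)}$ small enough that colorings whose signatures differ by at most $\tau$ in each coordinate have both $E_PF$ and $\lambda$ within $\eta$ of each other.

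*Listing the signatures.* The signature is a sum over letters. Letter $z$ contributes at most $\omega(z)=\hat p(z)+\sum_{i,j}M_z(i,j)$ to each coordinate, and $\omega(\Sigma)=r+1$. Place the letters at the leaves of a binary tree of height at most $H=\lceil\log_22a\rceil$.

At a leaf, list all legal colors. At an internal node with letter set $X$, combine the two children's lists in all ways. Then retain one coloring for each occupied cube of a grid of mesh $\tau\,\omega(X)/(H(r+1))$ in signature space. By induction, at a node of height $j$ every coloring of $X$ is within $j$ times this mesh of a retained coloring. At the root the error is at most $\tau$.

Each internal list has size at most $(O(H/\tau))^{k'}$. Since $H^{k'}\le k'!\,e^H$ and $e^H=a^{O(1)}$, the lists can be built within the stated time.

The root list, together with the start vectors, contains a pair that maximizes $\Psi$ to within $4\eta$. Estimate $\Psi$ to within $\eta$ for all listed pairs, using fresh examples and Hoeffding's inequality, and select the best. The selected pair is within $6\eta$ of the maximum. $\square$

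## 5. The need for an additive term

Fix a noise rate $0<\nu<1/2$. The *noisy parity assumption* concerns examples $(x,\langle\theta,x\rangle+e\bmod2)$, where $\theta\in\{0,1\}^k$ is a random secret, $x$ is uniform, and $e=1$ with probability $\nu$. It states that no algorithm running in time polynomial in $k$ distinguishes such examples from uniform ones with constant advantage (see Blum, Furst, Kearns & Lipton, 1993).

Kearns et al. (1994) embedded noisy parities in automata whose number of states grows with $k$. Here the alphabet carries the secret, and a slightly incorrect source hides the examples that would give it away.

**Theorem 5.1.** *Let $\rho\ge1$ and $0<\alpha\le1$ be constants. Under the noisy parity assumption, no training algorithm for the null 2-state constraints runs in time polynomial in $a$ and $n$ and guarantees $d(D,Q_n)\le\rho\cdot\mathrm{opt}+n^{1-\alpha}$ for all sources.*

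**Proof of Theorem 5.1**

Put $L=k^3$ and $n=L^{\lceil2/\alpha\rceil}$. The letters are the pairs $(i,b)$, with $1\le i\le k$ and $b\in\{0,1\}$, and two markers $\#_0,\#_1$. Under the distribution $U$ the letters are independent. Each is a uniform marker with probability $1/L$, and a uniform pair otherwise.

The markers divide a string into blocks of pairs. Call a block *complete* if every index $i$ occurs in it. Its *vector* $x$ has as its $i$-th coordinate the parity of the bits paired with $i$.

Let $P^\theta$ be like $U$, except that the marker closing a block with vector $x$ has subscript $\langle\theta,x\rangle+e$. This is a 2-state PA: its state is the running parity, and it is reset at each marker. Let $D^\theta$ be like $P^\theta$, except that the markers closing incomplete blocks have uniform subscripts.

We can sample $D^\theta$ from parity examples. Choose the marker positions and the indices as under $U$, and fill incomplete and unfinished blocks at random. For each closed complete block, take a fresh example $(x,y)$, choose the bits uniformly subject to the block having vector $x$, and close the block with $\#_y$. If the examples are uniform instead, this procedure samples $U$.

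A block misses a given index with probability at most $k/L$, so it is incomplete with probability at most $1/k$. The expected number of blocks begun is at most $1+n/L$. By the chain rule, on the source $D^\theta$,
$$\mathrm{opt}\le d(D^\theta,P^\theta_n)=O\bigl(n/(Lk)\bigr).$$
Also $n^{1-\alpha}\le n/L^2$. So with probability at least $0.9$, the supposed algorithm returns $Q$ with $d(D^\theta,Q_n)=o(n/L)$.

Draw one more string $w$, and accept if $Q(w)\ge10\,U(w)$. Under $U$, Markov's inequality bounds the acceptance probability by $0.1$.

Under $D^\theta$, inequality (2.1) shows that a successful $Q$ has $\ln(D^\theta(w)/Q(w))\le o(n/L)$ with probability at least $0.9$. Moreover, $\ln(D^\theta(w)/U(w))$ is a sum of independent bounded terms of a fixed positive mean, one for each closed complete block. With probability $1-o(1)$ there are at least $n/(2L)$ such blocks and the sum is $\Omega(n/L)$. Thus we accept with probability at least $0.8-o(1)$, contradicting the assumption. $\square$

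## 6. Application to hidden Markov models

An HMM has a stochastic transition matrix $T$ and emission probabilities $e_z(i)$. It is the PA with $M_z=\operatorname{diag}(e_z)\,T$. An *HMM constraint* lists the legal initial states, state transitions and emissions. Left-to-right chains are one example.

**Corollary 6.1.** *Theorems 3.1, 4.1 and 4.2 hold for HMM constraints with a fixed number of states. The output is an HMM satisfying the constraint, and the optimum is taken over such HMMs.*

*Proof.* In Section 3, round the legal entries of $T$ up to positive multiples of $h$. The resulting matrix $\tilde T$ has row sums at most $1+\eta$. Enumerate it together with the start vector.

The colors are now the matrices $\operatorname{diag}(v)\tilde T$ with $v\in\{0,h,\dots,B+h\}^S$. Such a color is legal for $z$ when the support of $v$ is the set of states allowed to emit $z$. In the definitions of $\lambda$ and of the signature, use $v$ in place of the row sums of the color. Dividing $\tilde T$ by $1+\eta$ adds at most $\eta n$ to the bound of Lemma 3.1.

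The remaining arguments for Theorems 3.1 and 4.2 use only the number of colors, the range of their nonzero entries, and the fact that a letter determines the support of its color. They apply once $\beta$ is doubled and $\eta$ is reduced by a constant factor.

In Lemma 4.2, round both $T$ and the emission probabilities, and include $T$ among the guessed objects. The denominators remain polynomial, and the program is linear in the emission probabilities. In part 2 of Theorem 4.1, smooth the transitions and the emissions separately. $\square$

## 7. Concluding remarks

For a fixed number of states, a large alphabet does not prevent near-optimal training. On arbitrary sources, the divergence per letter can be approximated with arbitrarily small combined relative and additive error. On sources with a fixed number of states, the total divergence can be approximated to any additive accuracy in time polynomial in the alphabet size.

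The algorithms are not practical. The degree of the polynomial in Theorem 3.1 comes from a recursion over a factorization tree and is very large. Its optimal dependence on $s$ and $\gamma$ remains to be determined. We also do not know whether the dependence on $n/\epsilon$ in Theorem 4.2 can be made polynomial.

Finally, the construction in Section 5 needs long strings. When $n$, $s$ and $\gamma$ are all fixed, can one attain $(1+\gamma)\,\mathrm{opt}+\epsilon$ on arbitrary sources in time polynomial in $a$ and $1/\epsilon$?

## A. Proofs of technical lemmas

**Proof of Lemma 3.4.** Let $K$ be the number of colors, and put $g(c)=E_{y\sim\nu}f(y,c(y))$. Set $\theta=\xi/(8q^3)$ and $N=\lceil(8Kq/\xi)^2\rceil$.

Make each letter of $\hat p$-probability greater than $\theta/2$ a group by itself. Pack the other letters greedily into groups of probability at most $\theta$. This gives groups $X_1,\dots,X_J$ with $J\le2/\theta+1$. For each group, draw $N$ independent tuples from $\nu$.

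For the analysis, define colorings $c_0,\dots,c_J$, where $c_0$ is optimal. If $X_j$ is a single letter, put $c_j=c_{j-1}$. Otherwise, for $z\in X_j$ and a color $A$ legal for $z$, define
$$u(z,A)=E_{y\sim\nu}\sum_{i=1}^qf\bigl(y[i\leftarrow z],\ c_{j-1}(y)[i\leftarrow A]\bigr),$$
where the brackets denote replacement of the $i$-th coordinate. Let $\hat u$ be the corresponding average over the $N$ tuples drawn for this group. Obtain $c_j$ from $c_{j-1}$ by giving each $z\in X_j$ the first legal color that maximizes $\hat u(z,\cdot)$.

If a tuple has at most one coordinate in $X_j$, its change in payoff is the sum of the changes caused by its individual coordinates. The other tuples have probability at most $q^2\hat p(X_j)^2/2$, and on them the discrepancy is at most $4q$. Therefore
$$g(c_j)-g(c_{j-1})\ge\sum_{z\in X_j}\hat p(z)\bigl(u(z,c_j(z))-u(z,c_{j-1}(z))\bigr)-2q^3\theta\,\hat p(X_j).$$
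Each difference of values of $u$ is at least $-2\max_A|\hat u(z,A)-u(z,A)|$. The tuples for group $j$ are independent of $c_{j-1}$, so this maximum has expectation at most $Kq/\sqrt N$.

Summing over $j$ gives $E[g(c_0)-g(c_J)]\le\xi/2$. The difference is nonnegative, so it is at most $\xi$ with probability at least $1/2$.

Given the drawn tuples, $c_J$ is determined by the colors used at their $qNJ$ coordinates and the colors of the single-letter groups. The algorithm tries all these possibilities, at most $K^{(qN+1)J}=2^{O(\xi^{-3})}$ in number, and keeps the best coloring. Repetition gives any desired confidence. $\square$

**Proof of Lemma 4.1.** We shrink a norm along nearly invariant subspaces. Rescaling arguments of this kind occur in the study of the joint spectral radius; see Bochi (2003).

Let $m=2s$, and assume $n>m-1$, since otherwise there is nothing to prove. Let $M_z$ be the direct sum of the matrices of $P$ and $Q$. For a seminorm $N$ on row vectors in $\mathbb R^m$, put $(\mathcal LN)(x)=\sum_zN(xM_z)$. The operator $\mathcal L$ is additive and monotone.

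Fix $\tau>0$, and define the norms
$$S_j(x)=\sum_{|v|=j}|xM_v\mathbf 1|+\tau\|x\|_1 .$$
They satisfy $S_j\le S_{j+1}$ and $\mathcal LS_j\le S_{j+1}$. For $j=0,\dots,m-1$ we construct a norm $N_j$ such that:

1. $|x\mathbf 1|\le N_j(x)$ for all $x$;
2. $\mathcal LN_j\le(1+j/n)N_j$;
3. every subspace of dimension $m-j$ contains some $x\ne0$ with $S_j(x)\ge\sigma_jN_j(x)$, where $\sigma_j=(23n)^{-j}$.

Take $N_0=\|\cdot\|_1$. Any nonzero nonnegative vector witnesses property 3.

Suppose $N=N_j$ has been constructed, with $j\le m-2$, and write $\sigma=\sigma_j$. Choose a subspace $K$ of dimension $m-j-1$ minimizing
$$\kappa=\max\{S_{j+1}(y):y\in K,\ N(y)=1\}.$$
Then $\kappa>0$. Let $\Gamma(x)$ be the $N$-distance from $x$ to $K$. Write $x=y+r$ with $y\in K$ and $N(r)=\Gamma(x)$, so that $N(y)\le2N(x)$.

If $x\notin K$, property 3 gives a vector $y'+tr$, with $y'\in K$, that has $N$-norm 1 and $S_j$-norm at least $\sigma$. Here $|t|\Gamma(x)\le1$ and $N(y')\le2$. Thus $\sigma\le2\kappa+S_j(r)/\Gamma(x)$. Since $S_j(r)\le S_j(x)+2\kappa N(x)$, we obtain, for all $x$,
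$$\sigma\Gamma(x)\le S_j(x)+4\kappa N(x).\tag{A.1}$$
Apply $\mathcal L$ and use $\mathcal LN\le2N$. This gives $\sigma(\mathcal L\Gamma)(y)\le9\kappa N(y)$ for $y\in K$. Hence
$$(\mathcal L\Gamma)(x)\le(\mathcal LN)(r)+(\mathcal L\Gamma)(y)\le(1+j/n)\Gamma(x)+\frac{18\kappa}{\sigma}N(x).$$

Define $N_{j+1}=\Gamma+(18n\kappa/\sigma)N$. The last inequality gives property 2. Property 1 follows from $|x\mathbf 1|\le N(r)+S_{j+1}(y)\le\Gamma(x)+2\kappa N(x)$. By the choice of $K$, each subspace of dimension $m-j-1$ contains some $x\ne0$ with $\kappa N(x)\le S_{j+1}(x)$. For this $x$, (A.1) gives $N_{j+1}(x)\le(5+18n)S_{j+1}(x)/\sigma$, which implies property 3.

At $j=m-1$, property 3 says that $N_{m-1}\le(23n)^{m-1}S_{m-1}$. Properties 1 and 2 now give
$$\sum_{|w|=n}|xM_w\mathbf 1|\le e^{m-1}N_{m-1}(x)\le(63n)^{m-1}S_{m-1}(x).$$
Take $x=(\pi_P,-\pi_Q)$ and let $\tau\to0$. $\square$

## B. Proof of Lemma 3.2

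Fix the support sequence. All sequences $A_1,\dots,A_n$ below have these supports. For an interval $J$ of positions, let $A_J$ be the ordered product of its matrices. The support of $A_J$ is known from the support sequence. For $(i,j)$ in that support, put
$$V_J(i,j)=\ln A_J(i,j).$$
Then $|V_J(i,j)|\le\beta|J|$.

A *quantity on $J$* is a function $F$ of $(A_t)_{t\in J}$ with $|F|\le2\beta|J|$. A *$(q,\xi)$-probe* for $F$ is a randomized procedure of the following form. Using only the supports, it selects at most $q$ positions of $J$, each with probability at most $q/|J|$. From the matrices at these positions it computes $\hat F$ with $E|\hat F-F|\le\xi|J|$, for every sequence. By clipping, we may always assume $|\hat F|\le2\beta|J|$.

We combine probes by two rules, in which $0<\xi\le1$.

**Rule 1.** *Suppose that $F_1,\dots,F_k$ are quantities on subintervals of $J$ with $(q,\xi)$-probes. Suppose that a quantity $F$ on $J$ is within $\xi'|J|$ of $g(F_1,\dots,F_k)$, where $g$ is 1-Lipschitz in each argument. Then $F$ has a $(\lceil2\beta kq/\xi\rceil,\ \xi'+k\xi)$-probe.*

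Estimate by 0 each $F_i$ whose interval is shorter than $\xi|J|/(2\beta)$. Run the probes for the others, and apply $g$. Each argument has expected error at most $\xi|J|$. Each probe that is run selects a given position with probability at most $2\beta q/(\xi|J|)$.

**Rule 2.** *Suppose that $F=\sum_iF_i$, where the $F_i$ are quantities on disjoint subintervals $J_i$ of $J$, each with a $(q,\xi)$-probe. Then for every $N$, the sum has an $(Nq,\ \xi+2\beta/\sqrt N)$-probe, regardless of the number of terms.*

Choose a uniform position of $J$. If it lies in $J_i$, return $(|J|/|J_i|)\hat F_i$. If it lies in no $J_i$, return 0. The result is bounded by $2\beta|J|$, and its mean is within $\xi|J|$ of $F$. Each position is read with probability at most $q/|J|$. Average $N$ independent repetitions.

The supports form a semigroup of size $2^{s^2}$ under Boolean matrix multiplication. We use the following theorem.

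**Factorization theorem** (Simon, 1990). *Let a nonempty word have letters in a finite semigroup of size $m$. Then it is the sequence of leaves of an ordered tree of height at most $9m$ in which every internal node either has two children, or has children whose products all equal the same idempotent.*

A tree of least height can be found in polynomial time, by dynamic programming over intervals and heights. We identify its nodes with intervals.

**Claim.** *For every height $H$ and every $\xi>0$ there is a number $q$, depending only on $H,\xi,s,\beta$, such that every $V_J(i,j)$ at a node of height at most $H$ has a $(q,\xi)$-probe.*

We use induction on $H$. At a leaf, read the one matrix. At a node with two children $J_1,J_2$,
$$V_J(i,j)=\ln\sum_x\exp\bigl(V_{J_1}(i,x)+V_{J_2}(x,j)\bigr),$$
where the supports determine the range of the sum. This expression is 1-Lipschitz in each of at most $2s$ arguments, so Rule 1 applies.

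Now suppose that the children of $J$ all have the same idempotent support $e$. Then $e$ is a transitive relation, and every run of consecutive children has support $e$. Write $x\sim y$ when both $(x,y)$ and $(y,x)$ belong to $e$.

*Step 1: runs with equivalent endpoints.* Let $J'$ be a run of children, and let $x\sim y$. We construct a probe for $V_{J'}(x,y)$.

Put $X=\{x':x'\sim x\}$. By transitivity, a path from $x$ to $y$ is in $X$ at every boundary between children, and $X\times X\subseteq e$. We may therefore restrict each child's product to $X\times X$, where all its entries are positive.

Take an integer $N\ge\max(2,\beta/\xi)$. Mark every $N$-th child, choosing the offset so that the marked children have total length at most $|J'|/N$. Replace each marked child's restricted product by the all-ones matrix. This changes $V_{J'}(x,y)$ by at most $\beta|J'|/N\le\xi|J'|$.

The all-ones matrix has rank one. So the modified logarithm is a sum with one term for each maximal run of unmarked children. Each term has the form $\ln(u^{\mathsf T}B_1\cdots B_lv)$. Here $l<N$, the $B_i$ are restricted products of children, and each of $u,v$ is an all-ones vector or a unit vector. The term is bounded by $2\beta$ times the length of its run. It is 1-Lipschitz in each of the at most $Ns^2$ values $V$ of its children.

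The induction hypothesis and Rule 1 give each term a probe of error $\xi$. Rule 2 gives their sum a probe of error $2\xi$. Hence $V_{J'}(x,y)$ has a probe of error $3\xi$, whose size does not depend on the number of children.

*Step 2: the whole node.* Divide the children greedily into consecutive pieces, each of which is a single child or has total length at most $\xi|J|$. Two adjacent pieces have total length greater than $\xi|J|$, so there are at most $2/\xi+1$ pieces.

Expand $A_J(i,j)$ as a sum over the states $x_0=i,x_1,\dots,x_l=j$ at the boundaries of the pieces. In each such sequence, at most $s-1$ steps have $x_{t-1}\not\sim x_t$. Indeed, if a state occurs twice, transitivity makes every step between its two occurrences an equivalence. So $x_0$ and the states reached by the inequivalent steps are all distinct.

For each piece $J'$ with more than one child, replace $V_{J'}(x,y)$ by 0 whenever $(x,y)\in e$ and $x\not\sim y$. This changes the logarithm of every summand, and therefore $V_J(i,j)$, by at most $s\beta\xi|J|$.

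What remains is a function of at most $k=\lceil2/\xi+1\rceil s^2$ quantities, and it is 1-Lipschitz in each. Every one of these quantities is either a value of a child or a value treated in Step 1. Take probes of error $\xi/k$ for them and apply Rule 1. The resulting error is at most $(s\beta+1)\xi$. Since $\xi$ was arbitrary, the claim follows.

The height of the root is bounded in terms of $s$ alone. Finally,
$$\ln(\pi A_1\cdots A_n\mathbf 1)=\ln\sum_{i,j}\pi_i\exp V_{[1,n]}(i,j),$$
where the sum is over the support of the full product. One more use of Rule 1 gives a $(q_0,\eta)$-probe for this quantity. Dividing its output by $n$ gives $\varphi_0$. Each step of the construction takes polynomial time, and there are only constantly many recursive calls. $\square$
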